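\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\real}{{\mathbb R}}
\newcommand{\integ}{{\mathbb Z}}
\newcommand{\posint}{{\mathbb Z}_+}
\newcommand{\E}{{\mathbb E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Coupling Proof of the Targeting Formula for Reaction Networks Observed in Time Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic reaction network is a Markov chain of species counts, and often only some of these counts are measured, at isolated times. The targeting algorithm of Rathinam and Yu simulates weighted paths that match such a measurement exactly. Their main theorem says that the weighted paths represent the conditional law of the network. We give a short, self-contained proof of this theorem in full generality. We complete the first trial of the algorithm to an unconditioned Poisson path. When this path hits the target it coincides with the output of the algorithm, and the conditional probability of a hit is the Poisson weight. No endpoint distribution, bridge law or path density has to be computed.
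\end{abstract}

\section{Introduction}

Populations of molecules, animals or infected individuals are commonly modeled by a Markov chain $Z=(X,Y)$ on $\posint^n$ with finitely many types of jump. When $Y(T)=y$ is measured without error, one would like to compute expectations of path functionals given this measurement. Forward simulation is wasteful, since few paths end at $y$.

This paper concerns the {\em targeting algorithm} of Rathinam and Yu \cite{RY}. It draws some of the reaction counts from Poisson distributions, solves a linear equation for the others, and starts again if the solution is not a vector of nonnegative integers. It then scatters the reactions over $[0,T]$ and attaches a weight to the path. Theorem 1 of \cite{RY} states that the weighted path has the required conditional law.

Several related constructions are known. Boys, Wilkinson and Kirkwood \cite{BWK} use Poisson processes with prescribed totals as proposals in Markov chain Monte Carlo, and Amrein and K\"unsch \cite{AK} develop further proposals that fix the totals first. Black \cite{Black} gives an importance sampler that matches the observed count of one type of event. These methods correct their proposals by likelihood ratios of paths.

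The only proof of the targeting theorem known to us is the one in \cite[Appendix B]{RY}. It computes the law of the accepted trial (Lemma 1 and Proposition 1 there), identifies the weighted law of the endpoints (Proposition 2), matches two families of Poisson bridges (Proposition 3), and reassembles bridges and endpoints by conditional independence (Proposition 4). A change of measure completes the argument.

We keep that last step and replace the comparison of laws by an equality of paths. One extra Poisson vector lets us build a copy of the unconditioned process from the random numbers of the algorithm itself, and the theorem is read off from the event that this copy hits the target. The closest earlier idea is the {\em deterministic second half} method of Arratia and DeSalvo \cite{AD,DeSalvo} for conditioning a vector of independent variables. In particular, \cite[Section 5]{DeSalvo} expresses the acceptance event of plain rejection sampling through the probability of the forced coordinates, and mentions a coupling in order to compare running times. Replacing an acceptance indicator by its conditional expectation is Rao--Blackwellization \cite{CR}. We also use two textbook facts and prove both: the construction of a Poisson process from independent points \cite{Kingman}, and the independence of the output of a rejection loop from its duration \cite{Devroye}. Our contribution is the application of these ideas to whole paths, which removes the intermediate propositions.

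Section \ref{sec-problem} fixes the notation. Section \ref{sec-main} defines the algorithm and proves the theorem. Section \ref{sec-example} illustrates the coupling and Section \ref{sec-conclusion} concludes. Appendix A, on which the proof does not depend, checks the interpretation of the change of measure.

\section{Reaction Networks and The Targeting Problem}\label{sec-problem}

A network with $n$ species and $m$ reaction channels is specified by a matrix $\nu\in\integ^{n\times m}$ with columns $\nu_j$ and by propensities $a_j:\posint^n\to[0,\infty)$. In state $z$, channel $j$ fires at rate $a_j(z)$ and moves the state to $z+\nu_j$. We set $a_j=0$ outside $\posint^n$. If $R(t)$ counts the firings during $(0,t]$ and $Z_0=(X_0,Y_0)$ is the initial state, then
\[
Z(t)=Z_0+\nu R(t),\qquad Y(t)=Y_0+\nu''R(t),
\]
where $\nu''$ consists of the rows of $\nu$ for the observed species. As in \cite{RY}, dependent rows are removed and the channels are ordered so that
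\[
\nu''=[A\;\;B],\qquad B \text{ invertible of size } m_2\times m_2 .
\]
A vector indexed by the channels is split accordingly as $k=(k',k'')$. The first part may be empty.

In a targeting problem we are given an event $O_p$ recording past observations, the law $\mu$ of $Z_0$ given $O_p$, a time $T>0$ and a value $y$. With
\[
O_y=\{Y(T)=y\},\qquad O=O_p\cap O_y,
\]
the aim is to represent the law of $(R,Z_0)$ given $O$. The value $y$ is fixed throughout, and we do not display dependence on it.

A {\em path functional} is a measurable map $D_{\real^m}[0,T]\times\posint^n\to[0,\infty)$, where the space of cadlag paths carries its usual $\sigma$-algebra, generated by the evaluations. Poisson vectors and vector Poisson processes have independent components. We write $\E[C;H]$ for $\E[C1_H]$.

\section{The Algorithm and Its Justification}\label{sec-main}

Sections \ref{sec-lab}--\ref{sec-change} set out the objects of \cite{RY}: the observed or {\em lab} process, the simulated or {\em filter} process, and the change of measure. The theorem and its proof follow in Section \ref{sec-theorem}.

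\subsection{The Lab Process}\label{sec-lab}

Choose intensities $\lambda_j(t,z)>0$ that are integrable in $t\in[0,T]$, and put
\[
\eta_j(t,z)=\int_0^t\lambda_j(s,z)\,ds,\qquad M_j(z)=\eta_j(T,z).
\]
Let $(\Omega,\mathcal F,P_0)$ be a probability space with $P_0(O_p)>0$, and let $Q=P_0(\,\cdot\mid O_p)$. Expectations under these measures are written $\E_0$ and $\E_Q$. Under $Q$, the state $Z_0$ has law $\mu$, and given $Z_0=z$ the process $R$ is Poisson with intensity $\lambda(\cdot,z)$.

\subsection{The Filter Process}\label{sec-filter}

The algorithm has two sources of randomness. Under $Q$ they are independent of each other and of the lab process.
\begin{enumerate}
\item The {\em trials} $(\zeta_i,K_i')$, $i\ge1$, are i.i.d. The state $\zeta_i=(U_i,V_i)$ has law $\mu$, with $V_i$ its observed part. Given $\zeta_i$, the vector $K_i'$ is Poisson with mean $M'(\zeta_i)$.
\item The {\em marks} $\xi=(\xi_{jl})_{1\le j\le m,\;l\ge1}$ are i.i.d.\ uniform on $(0,1)$.
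\end{enumerate}
The first step solves for the remaining counts and stops at the first admissible solution:
\[
K_i''=B^{-1}(y-V_i-AK_i'),\qquad N=\inf\{i\ge1: K_i''\in\posint^{m_2}\}.
\]
We shall see that $N$ is finite $Q$-almost surely. The initial state, the counts and the {\em Poisson weight} are
\[
\tilde Z_0=\zeta_N,\qquad K=(K_N',K_N''),\qquad W_p=\rho(K_N'',\zeta_N),
\]
where $\rho(\cdot,z)$ is the mass function of a Poisson vector with mean $M''(z)$.

The second step turns counts into a path. For $k\in\posint^m$ define
\[
\Gamma_j(z,k,\xi)(t)=\#\{1\le l\le k_j:\ \xi_{jl}\le \eta_j(t,z)/M_j(z)\},\qquad 0\le t\le T.
\]
Thus channel $j$ receives $k_j$ independent jump times with density $\lambda_j(\cdot,z)/M_j(z)$, and $\Gamma(z,k,\xi)(T)=k$. The output is
\[
I=\Gamma(\tilde Z_0,K,\xi),\qquad \tilde Z(t)=\tilde Z_0+\nu I(t).
\]
With Poisson counts, $\Gamma$ is the usual construction of a Poisson process.

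\begin{lemma}\label{lem-poisson}
If $\kappa$ is a Poisson vector with mean $M(z)$, independent of $\xi$, then $\Gamma(z,\kappa,\xi)$ is a Poisson process with intensity $\lambda(\cdot,z)$.
\end{lemma}
\begin{proof}
The channels are independent, so fix $j$. Divide $(0,T]$ into intervals over which $\lambda_j(\cdot,z)$ has integrals $b_1,\dots,b_r$, with sum $b$. Given $\kappa_j$, the increments are multinomial. Hence they equal $k_1,\dots,k_r$, with sum $k$, with probability
\[
e^{-b}\frac{b^k}{k!}\cdot k!\prod_{q=1}^r\frac{(b_q/b)^{k_q}}{k_q!}
=\prod_{q=1}^r e^{-b_q}\frac{b_q^{k_q}}{k_q!}.\qedhere
\]
\end{proof}

\subsection{The Change of Measure}\label{sec-change}

The Girsanov weights are $L(T)=\psi(R,Z_0)$ and $\tilde L(T)=\psi(I,\tilde Z_0)$, where for a counting path $r$
\[
\psi(r,z)=\prod_{j=1}^m\Bigg[\exp\Big(\int_0^T\big(\lambda_j(s,z)-a_j(z+\nu r(s))\big)\,ds\Big)
\prod_{t:\,\Delta r_j(t)=1}\frac{a_j(z+\nu r(t-))}{\lambda_j(t,z)}\Bigg],
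\]
and $\psi=0$ on other paths. The proof uses only that $\psi$ is a path functional. In particular, it is unaffected if $\lambda_j$ is evaluated at $t-$, as in \cite{RY}.

\begin{assumption}\label{ass}
$\E_0[L(T)]=1$, and the probability measure $dP=L(T)\,dP_0$ satisfies $P(O)>0$.
\end{assumption}

This is the definition of $P$ in \cite{RY}, and $P(O)>0$ is needed to condition on $O$ at all. Since $P\ll P_0$, it implies $Q(O_y)>0$. Expectation under $P$ is written $\E$.

\subsection{The Targeting Formula}\label{sec-theorem}

\begin{theorem}[Rathinam and Yu]\label{thm}
Under Assumption \ref{ass}, every path functional $\phi$ satisfies
\[
\E[\phi(R,Z_0)\mid O]=
\frac{\E_0[\phi(I,\tilde Z_0)\,\tilde L(T)\,W_p\mid O]}{\E_0[\tilde L(T)\,W_p\mid O]},
\]
and the denominator is positive and finite.
\end{theorem}

\begin{proof}
We work under $Q$. Enlarging the space if necessary, draw one more vector $J$ which, given the trials and marks, is Poisson with mean $M''(\zeta_1)$. Complete the first trial with $J$ in place of $K_1''$:
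\[
R^*=\Gamma\big(\zeta_1,(K_1',J),\xi\big).
\]
By Lemma \ref{lem-poisson}, applied given $\zeta_1$, the pair $(R^*,\zeta_1)$ has the law of $(R,Z_0)$. As $B$ is invertible, the event that this copy hits the target is
\[
H=\{V_1+AK_1'+BJ=y\}=\{J=K_1''\}.
\]
We make three observations.
\begin{enumerate}
\item[(a)] On $H$ we have $K_1''=J\in\posint^{m_2}$, so $N=1$ and $(R^*,\zeta_1)=(I,\tilde Z_0)$. In particular $\alpha=Q\{N=1\}\ge Q(H)=Q(O_y)>0$, and $N$ is finite almost surely.
\item[(b)] Given the trials and marks, $H$ has probability $W_p1_{\{N=1\}}$, by the choice of $J$.
\item[(c)] $N$ is independent of $(\zeta_N,K_N',\xi)$, and so of $(I,\tilde Z_0,W_p)$. Indeed, since the trials are i.i.d.\ and independent of $\xi$, the joint law factorizes:
\[
Q\{N=i,\ (\zeta_N,K_N',\xi)\in C\}=(1-\alpha)^{i-1}\,Q\{N=1,\ (\zeta_1,K_1',\xi)\in C\}.
\]
\end{enumerate}
Therefore, for every path functional $h$,
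\begin{equation}\label{eq-key}
\begin{aligned}
\E_Q[h(R,Z_0);O_y]&=\E_Q[h(R^*,\zeta_1);H]
\overset{\rm(a)}{=}\E_Q[h(I,\tilde Z_0);H]\\
&\overset{\rm(b)}{=}\E_Q[h(I,\tilde Z_0)W_p;N=1]
\overset{\rm(c)}{=}\alpha\,\E_Q[h(I,\tilde Z_0)W_p].
\end{aligned}
\end{equation}
The trials and marks are independent of $O_y$, so the last expectation is unchanged when $Q$ is replaced by $Q(\,\cdot\mid O_y)=P_0(\,\cdot\mid O)$. Taking $h=\phi\psi$ and multiplying by $P_0(O_p)$ gives
\[
\E[\phi(R,Z_0);O]=\alpha\,P_0(O_p)\,\E_0[\phi(I,\tilde Z_0)\,\tilde L(T)\,W_p\mid O].
\]
For $\phi=1$ the left side is $P(O)\in(0,1]$. Dividing by this case proves the theorem.
\end{proof}

All integrands are nonnegative, so no integrability of $\phi$ is needed. The two corollaries in \cite{RY} are special cases.

\begin{corollary}
Let $W=\tilde L(T)W_p$. For $t\in[0,T]$, $z\in\posint^n$ and $k\in\posint^m$,
\[
\begin{aligned}
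P\{Z_0=z,\,R(t)=k\mid O\}&=\frac{\E_0[1_{\{\tilde Z_0=z,\,I(t)=k\}}W\mid O]}{\E_0[W\mid O]},\\
P\{Z(t)=z\mid O\}&=\frac{\E_0[1_{\{\tilde Z(t)=z\}}W\mid O]}{\E_0[W\mid O]}.
\end{aligned}
\]
\end{corollary}
\begin{proof}
Take for $\phi$ the indicator of the event in question.
\end{proof}

\section{Example: Reversible Reaction $S_1\longleftrightarrow S_2$}\label{sec-example}

Consider Example 2 of \cite{RY} with a known initial state, and suppose that the count of $S_2$ is seen to increase by $d$. A trial draws the number $K_1'$ of forward reactions and sets the number of backward reactions to $K_1'-d$. The path $R^*$ has the same forward reactions at the same times, but an independent Poisson number $J$ of backward reactions, with mean $M_2$. It hits the target exactly when $J=K_1'-d$. In that case both paths use the same backward marks, so they are identical. Given $K_1'$, this has probability
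\[
e^{-M_2}\frac{M_2^{K_1'-d}}{(K_1'-d)!}
\]
if $K_1'\ge d$, which is the weight $W_p$. If $K_1'<d$, a hit is impossible and the algorithm discards the trial.

\section{Conclusion}\label{sec-conclusion}

The proof identifies the targeting algorithm as rejection sampling of Poisson paths with the variable $J$ integrated out. The Poisson weight is the conditional probability of acceptance, and discarding trials of weight zero only introduces the constant $\alpha$, which cancels. Identity \eqref{eq-key} does not involve the propensities, which enter only through the choice $h=\phi\psi$.

\section*{Appendix A: The law of the lab process under $P$}

That $P$ gives $R$ the intended propensities is taken in \cite{RY} from the Girsanov theorem for point processes \cite{Bremaud}. This interprets Theorem \ref{thm} and is not used to prove it. For completeness we give the standard direct check; the path density below also appears in \cite[Section 2.2]{AK}.

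Condition on $Z_0=z_0$ under $Q$. By Lemma \ref{lem-poisson}, the density for channel $j$ to have exactly $k$ jumps, at $s_1<\dots<s_k$, is
\[
e^{-M_j(z_0)}\frac{M_j(z_0)^k}{k!}\cdot k!\prod_{l=1}^k\frac{\lambda_j(s_l,z_0)}{M_j(z_0)}
=e^{-M_j(z_0)}\prod_{l=1}^k\lambda_j(s_l,z_0).
\]
Multiply these densities over $j$ and then by $\psi$. Every factor containing $\lambda$ cancels. For the path with reactions $j_1,\dots,j_r$ at times $0<t_1<\dots<t_r\le T$, what remains is
\[
e^{-\bar a(z_r)(T-t_r)}\prod_{q=1}^r a_{j_q}(z_{q-1})\,e^{-\bar a(z_{q-1})(t_q-t_{q-1})},
\]
where $t_0=0$, $z_q=z_{q-1}+\nu_{j_q}$ and $\bar a=\sum_j a_j$. This is the path density of the chain that waits in state $z$ for an exponential time of rate $\bar a(z)$ and then fires channel $j$ with probability $a_j(z)/\bar a(z)$, that is, of the reaction network. Its total mass is the probability of finitely many reactions in $[0,T]$. For a nonexplosive network we thus have $\E_Q[L(T)\mid Z_0]=1$, and $P(\,\cdot\mid O_p)$ has density $L(T)$ with respect to $Q$. Under this measure $Z$ is the reaction network with initial law $\mu$.

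\end{document}
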